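# Hybrid iterative method with variable kernels for constrained systems of generalized equilibria, with an exact criterion for matrix kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a version of the hybrid method of Latif, Al-Mazrooei, Alofi and Yao in which every step has its own kernel. The kernels are uniformly strongly convex and have uniformly Lipschitz gradients. For consistent problems in a real Hilbert space, under the usual parameter conditions, we prove weak convergence when the kernels are, up to scalar factors, square summable perturbations of reference kernels. The reference kernels must have summable upward variation and asymptotically weakly continuous gradients. Firm nonexpansiveness of the auxiliary resolvent is not assumed.

For kernels given by $m\times m$ matrices $M_n$ on $X^m$, with $X$ infinite dimensional and unbounded proximal parameters admitted, the condition is exact. The method converges for all data if and only if $M_n/\operatorname{tr}M_n$ is the sum of a sequence of bounded variation and a square summable sequence. The same criterion holds for the variable metric proximal point algorithm. Even with constant parameters, square summability cannot be replaced by a weaker monotone bound.

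**MSC:** 47H05; 47H09; 47J25; 49J40

**Keywords:** system of generalized equilibrium problems; variational inclusion; asymptotically strict pseudocontractive mapping in the intermediate sense; Bregman distance; variable metric; weak convergence

## 1 Introduction and formulations

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. A mapping $B$ is $\eta$-inverse strongly monotone, with $\eta>0$, if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ on its domain. All bifunctions $\Theta:C\times C\to\mathbf R$ are assumed to satisfy:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Take a convex lower semicontinuous $\varphi:C\to\mathbf R$ and a mapping $A:H\to H$. The generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

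$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.$$

Its solution set is $\operatorname{GMEP}(\Theta,\varphi,A)$.

Ceng and Yao [2] considered the system of generalized equilibria

$$\begin{cases}\Theta_1(x^*,x)+\langle A_1y^*,x-x^*\rangle+\frac1{\nu_1}\langle x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \Theta_2(y^*,y)+\langle A_2x^*,y-y^*\rangle+\frac1{\nu_2}\langle y^*-x^*,y-y^*\rangle\ge0,&\forall y\in C.\end{cases}$$

Here $A_i:H\to H$ is $\zeta_i$-inverse strongly monotone and $0<\nu_i<2\zeta_i$. They showed that the first components $x^*$ of the solutions are the fixed points of

$$G=T^{\Theta_1}_{\nu_1}(I-\nu_1A_1)T^{\Theta_2}_{\nu_2}(I-\nu_2A_2),\tag{1.1}$$

where $T_\nu^\Theta$ is the usual firmly nonexpansive resolvent of $\Theta$. We write $\operatorname{SGEP}(G)=\operatorname{Fix}(G)$.

Three further kinds of constraints will occur. The first is the variational inclusion $0\in Bx+Rx$ with $R$ maximal monotone. Its solution set is $\mathrm I(B,R)$, and we write $J_{R,\lambda}=(I+\lambda R)^{-1}$.

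The second is given by nonexpansive mappings $T_1,T_2,\dots$ on $H$. For weights $0<b_i\le b<1$, their $W$-mapping is $W_n=U_{n,1}$, where

$$U_{n,n+1}=I,\qquad U_{n,i}=b_iT_iU_{n,i+1}+(1-b_i)I\quad(i=n,\dots,1).\tag{1.2}$$

The third is given by a mapping $S:C\to C$ that is asymptotically $k$-strict pseudocontractive in the intermediate sense [3]. This means that $0\le k<1$ and that, for nonnegative null sequences $\{\gamma_n\}$ and $\{c_n\}$,

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(I-S^n)x-(I-S^n)y\|^2+c_n\tag{1.3}$$

for all $x,y\in C$ and $n\ge1$.

In 2014, Latif *et al.* [4] sought a point of

$$\Omega=\bigcap_{n\ge1}\operatorname{Fix}(T_n)\cap\operatorname{GMEP}(\Theta,\varphi,A)\cap\operatorname{SGEP}(G)\cap\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\operatorname{Fix}(S)\tag{1.4}$$

by the scheme

$$\begin{cases}u_n=S^{(\Theta,\varphi)}_{r_n}(x_n-r_nAx_n),\\ z_n=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1)u_n,\\ k_n=\delta_nz_n+(1-\delta_n)S^nz_n,\\ x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nk_n+[(1-\beta_n)I-\alpha_n(I+\mu V)]W_nGk_n.\end{cases}\tag{1.5}$$

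The first line involves a strongly convex kernel $K$: the point $y=S_r^{(\Theta,\varphi)}x\in C$ solves

$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'y-K'x,z-y\rangle\ge0,\quad\forall z\in C.$$

Their Theorem 3.1 asserts weak convergence to $\lim P_\Omega x_n$, provided that $S_r^{(\Theta,\varphi)}$ is firmly nonexpansive.

This proviso holds for the Euclidean kernel $\frac12\|\cdot\|^2$, but it generally fails for other kernels and cannot simply be deleted (Example 3.2). Moreover, for a non-Euclidean kernel the first line of (1.5) can have the wrong fixed points (Example 3.1). We therefore ask which kernels can be used, and how quickly they may change.

For a single inclusion this question has a long history. Quadratic kernels $\frac12\langle M_nx,x\rangle$ lead to the variable metric form of the proximal point algorithm [5],

$$x_{n+1}=(M_n+\lambda_nR)^{-1}M_nx_n.\tag{1.6}$$

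Parente, Lotito and Solodov [6] and Combettes and Vũ [7, 8] proved convergence of such methods under conditions of the form

$$M_{n+1}\preceq(1+\xi_n)M_n,\qquad\sum\xi_n<\infty.\tag{1.7}$$

For matrices that are bounded above and below, (1.7) amounts to bounded variation. Salzo [9] also treated, for minimization problems, summable deviations from scalar multiples of one metric. Nguyen [10] and Bùi and Combettes [11] extended (1.7) to Bregman distances. More general kernels can be used if the iteration is corrected by an extra projection or a momentum term [12–14]. In a different direction, Han and He [15] showed that the proximal point algorithm with a fixed metric tolerates square summable relative errors.

In this paper we give each step of (1.5) its own kernel and add no correction step. We obtain three results.

- Theorem 3.1 proves weak convergence when the kernels lie, up to scalar factors, within square summable distance of a reference sequence. The reference sequence must satisfy the Bregman form of (1.7) and a weak continuity condition. The proof combines the variable metric Fejér argument of [7, 10] with the absorption of errors used in [15].
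- Theorem 4.1 shows that this condition is also necessary for matrix kernels on $X^m$, when $X$ is infinite dimensional and the proximal parameters may be unbounded. We know of no earlier necessary and sufficient condition on the metrics in (1.6).
- Theorem 4.2 shows that square summability is optimal among monotone bounds even for constant parameters.

For example, the metrics $\operatorname{diag}(2,2+(-1)^nn^{-a})$ on $X^2$ satisfy (1.7) only for $a>1$. In the setting of Theorem 4.1 they give convergence for all data exactly when $a>1/2$. We do not claim necessity for arbitrary sequences of operators or for nonquadratic kernels.

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $\operatorname{Lip}$ denotes the least Lipschitz constant. Fix $\Lambda\ge1$.

**Definition 2.1** A *kernel* is a differentiable function $K:H\to\mathbf R$ whose gradient $K'$ is $1$-strongly monotone and $\Lambda$-Lipschitz.

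The modulus $1$ is only a normalization. If $K$ is a kernel, $R$ is maximal monotone and $\lambda>0$, then $K'+\lambda R$ is maximal monotone and strongly monotone. Hence its inverse is single-valued and defined on all of $H$ [16].

For a differentiable function $L$, put

$$D_L(p,x)=L(p)-L(x)-\langle L'x,p-x\rangle.$$

Direct expansion gives the three-point identity

$$D_L(p,y')-D_L(p,y)=-D_L(y',y)+\langle L'y-L'y',p-y'\rangle.\tag{2.1}$$

If $L'$ is $\sigma$-strongly monotone and $\sigma'$-Lipschitz, then

$$\tfrac\sigma2\|p-x\|^2\le D_L(p,x)\le\tfrac{\sigma'}2\|p-x\|^2.$$

In that case $D_L(\cdot,x)$ has a unique minimizer $q=P^L_\Omega x$ on any nonempty closed convex set $\Omega$. For $p\in\Omega$ it satisfies

$$\langle L'x-L'q,p-q\rangle\le0,\qquad D_L(p,q)+D_L(q,x)\le D_L(p,x).\tag{2.2}$$

**Lemma 2.1** (see [17]) *For $x\in C$ put*

$$R_0x=\{v\in H:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle v,y-x\rangle,\ \forall y\in C\},$$

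*and put $R_0x=\emptyset$ for $x\notin C$. Then $R_0$ is maximal monotone and $\operatorname{GMEP}(\Theta,\varphi,A)=\mathrm I(A,R_0)$.*

The cited result is applied to $\Theta(x,y)+\varphi(y)-\varphi(x)$, which again satisfies (H1)–(H4).

**Lemma 2.2** (see [16]) *If $T$ is nonexpansive on a closed convex set, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

**Lemma 2.3** (see [18]) *If $\bigcap\operatorname{Fix}(T_n)\neq\emptyset$, then $W_n$ converges pointwise to a nonexpansive mapping $W$ with $\operatorname{Fix}(W)=\bigcap\operatorname{Fix}(T_n)$.*

The convergence is uniform on bounded sets, because $\|W_{n+1}x-W_nx\|\le2b^{n+1}\|x-p\|$ for every common fixed point $p$.

**Lemma 2.4** ([3, Propositions 3.1 and 3.2]) *Let $S:C\to C$ be continuous and satisfy (1.3). Then $\operatorname{Fix}(S)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup w$ and*

$$\limsup_{l\to\infty}\limsup_{n\to\infty}\|z_n-S^lz_n\|=0,$$

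*then $Sw=w$.*

**Definition 2.2** A sequence in a finite dimensional space belongs to $BV+\ell^2$ if it can be written as $v_n+e_n$ with $\sum\|v_{n+1}-v_n\|<\infty$ and $\sum\|e_n\|^2<\infty$.

Such a sequence converges, and membership does not depend on finitely many terms.

**Lemma 2.5** *Let $\{g_n\}\in BV+\ell^2$. If $F$ is a map into a finite dimensional space, defined at each $g_n$ and Lipschitz near $\lim g_n$, then $\{F(g_n)\}\in BV+\ell^2$.*

*Proof* For large $n$ write $F(g_n)=F(v_n)+[F(v_n+e_n)-F(v_n)]$. □

## 3 Weak convergence theorem

By Lemma 2.1, the equilibrium problem can be treated as an inclusion with index $0$. We put $B_0=A$ and $\lambda_{0,n}=r_n$.

Let $K_{j,n}$, for $0\le j\le N+2$ and $n\ge1$, be kernels with a common constant $\Lambda$. Starting from $x_1\in H$, set $y_{0,n}=x_n$ and

$$\begin{cases}y_{j+1,n}=(K'_{j,n}+\lambda_{j,n}R_j)^{-1}(K'_{j,n}y_{j,n}-\lambda_{j,n}B_jy_{j,n}),\quad j=0,\dots,N,\\ z_n=y_{N+1,n},\\ K'_{N+1,n}k_n=K'_{N+1,n}z_n-(1-\delta_n)(z_n-S^nz_n),\\ K'_{N+2,n}x_{n+1}=K'_{N+2,n}k_n-(1-\beta_n)(k_n-W_nGk_n)+\alpha_ng_n,\end{cases}\tag{3.1}$$

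where $g_n=u+\gamma f(x_n)-(I+\mu V)W_nGk_n$. When all kernels are Euclidean, (3.1) is exactly (1.5).

We impose the following conditions on the kernels. There are differentiable convex functions $L_n$ and numbers $\kappa_{j,n}\in[\kappa_*,\kappa^*]\subset(0,\infty)$ such that:

- (K1) $D_{L_{n+1}}\le(1+\xi_n)D_{L_n}$, where $\xi_n\ge0$ and $\sum\xi_n<\infty$;
- (K2) $\operatorname{Lip}(L_n'-\kappa_{j,n}K'_{j,n})\le\varepsilon_n$ for all $j$, where $\sum\varepsilon_n^2<\infty$;
- (K3) $L'_{n_i}y_i-L'_{n_i}y\rightharpoonup0$ whenever $n_i\to\infty$ and $y_i\rightharpoonup y$.

**Remark 3.1** Given (K1) and (K2), condition (K3) is automatic in finite dimension. It is also automatic when $L_n=\frac12\langle V_n\cdot,\cdot\rangle$ with $V_n$ self-adjoint. Indeed, the positive operators $V_n/\prod_{i<n}(1+\xi_i)$ decrease, so $V_n$ converges strongly.

**Theorem 3.1** *Assume the following about the data.*

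- *$\Theta,\Theta_1,\Theta_2$ satisfy (H1)–(H4), $\varphi$ is convex and lower semicontinuous, and $G$ and $W_n$ are as in (1.1) and (1.2).*
- *$R_1,\dots,R_N$ are maximal monotone with domains in $C$. The mappings $B_0=A:H\to H$ and $B_1,\dots,B_N:C\to H$ are inverse strongly monotone with constants $\eta_0,\dots,\eta_N$.*
- *$S:C\to C$ is continuous and satisfies (1.3) with $\sum(\gamma_n+c_n)<\infty$.*
- *$f:H\to H$ is Lipschitz, $V$ is bounded and linear, $u\in H$ and $\gamma,\mu\in\mathbf R$.*
- *The set $\Omega$ in (1.4) is nonempty.*

*Let $\alpha_n\ge0$, $\beta_n,\delta_n\in(0,1)$ and $\lambda_{j,n}>0$ satisfy:*

(i) *$\sum\alpha_n<\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;*

(ii) *$k<\liminf\delta_n\le\limsup\delta_n<1$;*

(iii) *for $j=0,\dots,N$, $\liminf_n\lambda_{j,n}>0$, and either $\limsup_n\lambda_{j,n}<2\eta_j$ or $B_j=0$.*

*If the kernels satisfy (K1)–(K3), then the sequence generated by (3.1) converges weakly to a point $w\in\Omega$, and $P_\Omega^{L_n}x_n\to w$ strongly.*

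*Proof* Put $y_{N+2,n}=k_n$ and $y_{N+3,n}=x_{n+1}$. Thus step $j$ takes $y_{j,n}$ to $y_{j+1,n}$ using the kernel $K_{j,n}$. Define

$$v_{j,n}=K'_{j,n}y_{j,n}-K'_{j,n}y_{j+1,n},\qquad s_n=\sum_{j=0}^{N+2}\|y_{j+1,n}-y_{j,n}\|^2,$$

and

$$\omega_n=\alpha_n+\gamma_n+c_n+\xi_n+\varepsilon_n^2.$$

Then $\sum\omega_n<\infty$.

All estimates below are for large $n$, with a threshold independent of $p\in\Omega$. The letter $\Gamma$ denotes constants that are independent of $n$ and uniform for $p$ in bounded subsets of $\Omega$.

By (K2), $L_n'$ is $(\kappa_{j,n}-\varepsilon_n)$-strongly monotone and $(\kappa^*\Lambda+\varepsilon_n)$-Lipschitz. Hence $D_{L_n}(p,x)$ is uniformly comparable to $\|p-x\|^2$. The set $\Omega$ is closed and convex, being an intersection of $\operatorname{Fix}(S)$ with fixed point sets of nonexpansive mappings.

**Step 1. An inequality common to all steps.** Fix $p\in\Omega$ and abbreviate $y=y_{j,n}$, $y'=y_{j+1,n}$, $v=v_{j,n}$. We claim that, for a constant $\tau<1$,

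$$\langle v,p-y'\rangle\le\frac\tau2\|y-y'\|^2+\Gamma\omega_n\bigl(1+\|x_n-p\|^2+\|y-p\|^2\bigr).\tag{3.2}$$

Let $j\le N$ and $\lambda=\lambda_{j,n}$. We have $v/\lambda-B_jy\in R_jy'$ and $-B_jp\in R_jp$. Monotonicity gives

$$\begin{aligned}\langle v,p-y'\rangle&\le\lambda\langle B_jy-B_jp,p-y'\rangle\\&\le-\lambda\eta_j\|B_jy-B_jp\|^2+\lambda\|B_jy-B_jp\|\|y-y'\|\\&\le\frac{\lambda}{4\eta_j}\|y-y'\|^2.\end{aligned}$$

If $B_j=0$, the first line already gives the bound $0$. So (3.2) follows from (iii).

Let $j=N+1$. Applying (1.3) to $y$ and $p$ gives

$$2\langle y-S^ny,y-p\rangle\ge(1-k)\|y-S^ny\|^2-\gamma_n\|y-p\|^2-c_n.$$

Since $v=(1-\delta_n)(y-S^ny)$,

$$\begin{aligned}\langle v,p-y'\rangle&\le-\frac{1-k}{2(1-\delta_n)}\|v\|^2+\|v\|\|y-y'\|+\gamma_n\|y-p\|^2+c_n\\&\le\frac{1-\delta_n}{2(1-k)}\|y-y'\|^2+\gamma_n\|y-p\|^2+c_n.\end{aligned}$$

So (3.2) follows from (ii).

Let $j=N+2$. The mapping $W_nG$ is nonexpansive and fixes $p$. The preceding computation with $k=\gamma_n=c_n=0$ therefore applies to $v+\alpha_ng_n=(1-\beta_n)(y-W_nGy)$. It gives

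$$\begin{aligned}\langle v,p-y'\rangle&\le\frac{1-\beta_n}2\|y-y'\|^2+\alpha_n\|g_n\|\|y'-p\|\\&\le\Bigl(\frac{1-\beta_n}2+\alpha_n\Bigr)\|y-y'\|^2+\alpha_n\bigl(\|g_n\|^2+\|y-p\|^2\bigr).\end{aligned}$$

As $\|g_n\|\le\Gamma(1+\|x_n-p\|+\|y-p\|)$, condition (i) yields (3.2).

**Step 2. Passage to the reference kernel.** Write $\kappa=\kappa_{j,n}$. By (2.1) and (K2),

$$\begin{aligned}D_{L_n}(p,y')-D_{L_n}(p,y)\le{}&-\frac{\kappa-\varepsilon_n}2\|y-y'\|^2+\kappa\langle v,p-y'\rangle\\&+\varepsilon_n\|y-y'\|\bigl(\|y-y'\|+\|y-p\|\bigr).\end{aligned}$$

Put $\varrho=\kappa_*(1-\tau)/8$. For large $n$ we have $\frac32\varepsilon_n\le\varrho$. Moreover,

$$\varepsilon_n\|y-y'\|\|y-p\|\le\varrho\|y-y'\|^2+\frac{\varepsilon_n^2}{4\varrho}\|y-p\|^2.$$

Thus the deviation of the kernel enters only through its square. Together with (3.2), this gives

$$\begin{aligned}D_{L_n}(p,y')\le{}&D_{L_n}(p,y)-\varrho\|y-y'\|^2\\&+\Gamma\omega_n\bigl(1+D_{L_n}(p,x_n)+D_{L_n}(p,y)\bigr).\end{aligned}\tag{3.3}$$

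Let $d_n(p)=D_{L_n}(p,x_n)$. Induction on $j$ in (3.3) shows that $D_{L_n}(p,y_{j,n})\le\Gamma(1+d_n(p))$. Summing (3.3) over $j$ and applying (K1), we obtain

$$d_{n+1}(p)\le d_n(p)-\varrho s_n+\Gamma\omega_n(1+d_n(p)).\tag{3.4}$$

It follows that $\{x_n\}$ is bounded and $\sum s_n<\infty$. In particular, for every $j$,

$$y_{j,n}-x_n\to0,\qquad x_{n+1}-x_n\to0,\qquad v_{j,n}\to0.\tag{3.5}$$

**Step 3. Weak cluster points lie in $\Omega$.** Let $x_{n_i}\rightharpoonup w$. By (3.5), $y_{j,n_i}\rightharpoonup w$ for every $j$. In particular $w\in C$.

For $j\le N$, choose $a\in(0,2\eta_j)$ with $a\le\lambda_{j,n}$ for large $n$. In the notation of Step 1,

$$y'=J_{R_j,a}\bigl(y'+av/\lambda_{j,n}-aB_jy\bigr).$$

Therefore

$$\|y'-J_{R_j,a}(I-aB_j)y'\|\le\|v\|+a\|B_jy-B_jy'\|\to0.$$

The mapping $J_{R_j,a}(I-aB_j)$ is nonexpansive on $C$. Lemma 2.2 gives $w\in\mathrm I(B_j,R_j)$. For $j=0$ this says $w\in\operatorname{GMEP}(\Theta,\varphi,A)$.

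Next, (3.5) and (i) give $k_n-W_nGk_n\to0$. By Lemma 2.3 and the uniform convergence noted there, $k_n-WGk_n\to0$. Hence $w=WGw$, and so $\|w-p\|\le\|Gw-p\|$ for $p\in\Omega$.

The mapping $G$ is a composition of averaged mappings and is therefore averaged [16]. Thus, for some $c>0$,

$$\|Gw-p\|^2\le\|w-p\|^2-c\|w-Gw\|^2.$$

We conclude that $Gw=w$ and $Ww=w$.

Finally, (3.5) and (ii) give $z_n-S^nz_n\to0$ and $z_{n+1}-z_n\to0$. Taking square roots in (1.3) and using $\sqrt k<1$, we get

$$\|S^lx-S^ly\|\le\Gamma(\|x-y\|+\sqrt{c_l}),\quad\forall l\ge1.$$

For fixed $l$,

$$\begin{aligned}\|z_n-S^lz_n\|\le{}&\|z_n-z_{n+l}\|+\|z_{n+l}-S^{n+l}z_{n+l}\|\\&+\|S^{n+l}z_{n+l}-S^{n+l}z_n\|+\|S^l(S^nz_n)-S^lz_n\|.\end{aligned}$$

Consequently $\limsup_n\|z_n-S^lz_n\|\le\Gamma\sqrt{c_l}$. Lemma 2.4 gives $Sw=w$. Hence $w\in\Omega$.

**Step 4. Identification of the limit.** Let $q_n=P_\Omega^{L_n}x_n$. This sequence is bounded, since $d_n(q_n)\le d_n(p)$ for any fixed $p\in\Omega$. For $l>n$, (2.2) and (3.4) give

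$$D_{L_l}(q_n,q_l)+d_l(q_l)\le d_l(q_n)\le d_n(q_n)+\Gamma\sum_{i\ge n}\omega_i.$$

Dropping the first term shows that $d_n(q_n)$ converges. The same inequality then shows that $\{q_n\}$ is Cauchy. Let $q$ be its limit.

If $x_{n_i}\rightharpoonup w$, then $w\in\Omega$ by Step 3. For $n=n_i$, (2.2) gives

$$\begin{aligned}\frac{\kappa_*}2\|w-q_n\|^2&\le\langle L_n'w-L_n'q_n,w-q_n\rangle\\&\le\langle L_n'w-L_n'x_n,w-q_n\rangle.\end{aligned}$$

The last term tends to zero by (K3) and the strong convergence of $q_n$. Thus every weak cluster point of the bounded sequence $\{x_n\}$ equals $q$. □

In the next two corollaries, the data and parameters are as in Theorem 3.1.

**Corollary 3.1** *Let $K$ be a kernel such that $x\mapsto\langle y-x,K'x\rangle$ is weakly upper semicontinuous for every $y\in H$. If $K_{j,n}=K$ for all $j$ and $n$, then (3.1) converges weakly to $\lim P^K_\Omega x_n$.*

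*Proof* Take $L_n=K$. Only (K3) needs checking. Let $y_i\rightharpoonup x$. Apply upper semicontinuity with $y=th$, divide by $t$, and let $t\to\infty$. This gives $\limsup\langle h,K'y_i\rangle\le\langle h,K'x\rangle$. Replacing $h$ by $-h$ shows that $K'y_i\rightharpoonup K'x$. □

Up to normalization, these are exactly the kernels allowed by condition (i) of [4, Theorem 3.1]. Neither firm nonexpansiveness nor the coercivity condition (ii) of that theorem is needed.

**Corollary 3.2** *Let $K_{j,n}$ be Euclidean for $j\ge1$, so that the last three lines of (1.5) are unchanged. Suppose that*

$$\sum_n\operatorname{Lip}(K'_{0,n}-\sigma_nI)^2<\infty$$

*for some $\sigma_n\in[1,\Lambda]$. Then (3.1) converges weakly to $\lim P_\Omega x_n$.*

*Proof* Take $L_n=\frac12\|\cdot\|^2$, $\kappa_{0,n}=1/\sigma_n$ and $\kappa_{j,n}=1$ for $j\ge1$. □

Corollary 3.2 contains [4, Theorem 3.1] for the Euclidean kernel. It also replaces uniform continuity of $S$ by continuity, and it needs no positivity of $V$ and no smallness of $\gamma f$.

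The next two examples explain why (3.1) departs from (1.5) for other kernels. We call the unspecified data *trivial* if $C=H$, the remaining bifunctions and monotone mappings vanish, $\varphi=0$ unless specified, $S=T_n=V=I$, $u=0$ and $f=0$.

**Example 3.1** Let $H=\mathbf R$, $K(x)=x^2$, $\varphi(x)=x$, $A=I$ and $r_n=1$, with the other data trivial. Then $S_r^{(\Theta,\varphi)}x=x-r/2$ is firmly nonexpansive and $\Omega=\{-1\}$. However, (1.5) gives $u_n=-1/2$ and $x_n\to-1/2$. So [4, Theorem 3.1] does not hold as stated for general $K$. The forward term has to be applied to $K'x_n$, as in (3.1).

**Example 3.2** Let $H=\mathbf R^2$ and let $J$ be the rotation through $\pi/2$. Take

$$K(x)=\tfrac12(x_1^2+4x_2^2),\quad\Theta(x,y)=\langle Jx,y-x\rangle,\quad R_1=-J,$$

with $r_n=1$, $\lambda_{1,n}=\frac12$ and the other data trivial. Then $\Omega=\{0\}$, and (1.5) gives

$$x_n=\begin{pmatrix}3/2&-1/2\\-1/4&9/8\end{pmatrix}z_n,\qquad x_{n+1}=(1-(1+\mu)\alpha_n)z_n.$$

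The matrix has the eigenvalue $(21-\sqrt{41})/16\in(0,1)$. For small summable $\alpha_n$, the orbit of a corresponding eigenvector is unbounded. Thus a fixed non-Euclidean kernel cannot in general be used in the first step alone.

## 4 Necessity of the kernel condition

Let $X$ be an infinite dimensional real Hilbert space and let $H=X^m=\mathbf R^m\otimes X$. A symmetric $m\times m$ matrix $M$ acts on $H$ by $(Mx)_i=\sum_jM_{ij}x_j$. Diagonal matrices correspond to using a separate step size for each of $m$ blocks of variables.

**Theorem 4.1** *Let $M_n$ be symmetric $m\times m$ matrices with $I\preceq M_n\preceq\Lambda I$. The following are equivalent.*

(a) *$\{M_n/\operatorname{tr}M_n\}\in BV+\ell^2$.*

(b) *With $K_{j,n}(x)=\frac12\langle M_nx,x\rangle$ for all $j$, the sequence (3.1) converges weakly to a point of $\Omega$ for all data, parameters and starting points allowed in Theorem 3.1.*

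(c) *For every maximal monotone $R$ on $H$ having a zero and every $\{\lambda_n\}$ with $\inf\lambda_n>0$, every sequence (1.6) converges weakly to a zero of $R$.*

(d) *For every maximal monotone $R$ on $H$ with linear graph and every $\{\lambda_n\}\subset[1,\infty)$, every sequence (1.6) is bounded.*

*Proof* Assume (a). Write $M_n/\operatorname{tr}M_n=V_n+e_n$ as in Definition 2.2, with symmetric terms. Since $M_n/\operatorname{tr}M_n\succeq I/(m\Lambda)$, after changing finitely many terms we may assume $V_n\succeq I/(2m\Lambda)$. Then

$$V_{n+1}\preceq(1+2m\Lambda\|V_{n+1}-V_n\|)V_n.$$

Conditions (K1)–(K3) hold with $L_n=\frac12\langle V_n\cdot,\cdot\rangle$ and $\kappa_{j,n}=1/\operatorname{tr}M_n$, by Remark 3.1. Theorem 3.1 gives (b).

Taking $N=1$, $R_1=R$, $\alpha_n=0$ and the other data trivial shows that (b) implies (c). Clearly (c) implies (d).

It remains to show that (d) implies (a). This is trivial for $m=1$, so let $m\ge2$. Fix a plane $\Pi\subset\mathbf R^m$ and identify it isometrically with $\mathbf C$. Let $J$ be multiplication by $i$, and let $Q_n$ be the compression of $M_n$ to $\Pi$. For $t\ge0$ put

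$$Z_n(t)=(Q_n+tJ)^{-1}Q_n.$$

Thus $x'=Z_n(t)x$ means $Q_n(x-x')=tJx'$. In particular $\langle Q_n(x-x'),x'\rangle=0$. So $Z_n(t)$ is a contraction in the norm defined by $Q_n$, and $\|Z_n(t)\|\le\sqrt\Lambda$. Also, $Z_n(t)$ is invertible and continuous in $t$, and $Z_n(0)=I$.

**Step 1. All products are bounded.** We claim that

$$\Gamma:=\sup\{\|Z_l(t_l)\cdots Z_n(t_n)\|:l\ge n\ge1,\ t_n,\dots,t_l\ge0\}<\infty.\tag{4.1}$$

Suppose not. Deleting the factors before a given time changes the norm by at most a bounded factor, and identity factors can be inserted. So the products starting at any prescribed time are unbounded. By continuity, we can choose $1=n_1<n_2<\cdots$ and $t_n>0$ such that

$$\|Z_{n_{j+1}-1}(t_{n_{j+1}-1})\cdots Z_{n_j}(t_{n_j})\|\ge j,\quad\forall j\ge1.$$

Choose speeds $\vartheta_j\in(0,1]$ recursively, and put $\lambda_n=t_n/\vartheta_j$ for $n_j\le n<n_{j+1}$. At stage $j$, the parameters $\lambda_n$ with $n<n_j$ are already fixed. Take $\vartheta_j$ so small that $\lambda_n\ge1$ for $n_j\le n<n_{j+1}$ and

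$$\|Z_{n_j-1}(\lambda_{n_j-1}\vartheta_j)\cdots Z_1(\lambda_1\vartheta_j)-I\|\le\tfrac12,$$

where an empty product is $I$.

Let $\{f_j\}$ be orthonormal in $X$, and let $H_0$ be the closed span of the planes $\Pi\otimes f_j$. Let $\tilde R$ be the bounded skew operator on $H_0$ that acts as $\vartheta_jJ$ on the $j$th plane. Define $Rx=\tilde Rx+H_0^\perp$ for $x\in H_0$, and $Rx=\emptyset$ otherwise. This operator is maximal monotone and has a linear graph.

On $H_0$, step $n$ of (1.6) acts as $Z_n(\lambda_n\vartheta_j)$ on the $j$th plane. Hence the bounded linear map $x_1\mapsto x_{n_{j+1}}$ has norm at least $j/2$. By the uniform boundedness principle, some orbit is unbounded. This contradicts (d) and proves (4.1).

**Step 2. An inequality for the largest future growth.** We use a time-dependent version of the extremal norm of Rota and Strang [19]. For $\phi\in\mathbf R$ put

$$\Psi_n(\phi)=\sup\{\log|Z_l(t_l)\cdots Z_n(t_n)e^{i\phi}|^2:l\ge n,\ t_n,\dots,t_l\ge0\},$$

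$$E_n(\phi)=\log\langle Q_ne^{i\phi},e^{i\phi}\rangle.$$

Each $\Psi_n$ is $2\pi$-periodic and lower semicontinuous, hence measurable. Since $Z_n(0)=I$,

$$0\le\Psi_{n+1}\le\Psi_n\le2\log\Gamma.$$

Let $0<\theta\le1/(2\Lambda)$, and put

$$x=e^{i\phi},\qquad y=e^{i(\phi-\theta)},\qquad\rho=\frac{\langle Q_nx,y\rangle}{\langle Q_ny,y\rangle}.$$

Since $\langle Q_nx,y\rangle\ge1-\Lambda\theta>0$, we have $\rho>0$.

The point $x'=\rho y$ is the $Q_n$-orthogonal projection of $x$ onto $\mathbf Ry$. So $Q_n(x-x')=tJx'$ for some real $t$. Pairing this with $x-x'$ gives

$$0\le\langle Q_n(x-x'),x-x'\rangle=t\rho\sin\theta.$$

Thus $t\ge0$ and $x'=Z_n(t)x$.

By the Pythagorean theorem and the minimizing property of $x'$,

$$\begin{aligned}\rho^2\langle Q_ny,y\rangle&\ge\langle Q_nx,x\rangle-\langle Q_n(x-y),x-y\rangle\\&\ge(1-\Lambda\theta^2)\langle Q_nx,x\rangle.\end{aligned}$$

As $\Lambda\theta^2\le\frac14$, it follows that

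$$\log\rho^2\ge E_n(\phi)-E_n(\phi-\theta)-2\Lambda\theta^2.$$

The definition of $\Psi_n$ gives $\Psi_n(\phi)\ge\log\rho^2+\Psi_{n+1}(\phi-\theta)$. Setting

$$F_n=\Psi_{n+1}-E_n,\qquad\Delta_n=\Psi_n-\Psi_{n+1}\ge0,$$

we arrive at

$$\Delta_n(\phi)+2\Lambda\theta^2+F_n(\phi)-F_n(\phi-\theta)\ge0.\tag{4.2}$$

**Step 3. One Fourier coefficient.** For a bounded measurable $2\pi$-periodic function $h$, write

$$\widehat h=\frac1{2\pi}\int_0^{2\pi}h(\phi)e^{2i\phi}\,d\phi.$$

If $h\ge0$, then $|\widehat h|$ is at most the mean of $h$.

Let $a_n$ be the mean of $\Delta_n$. By telescoping, $\sum a_n\le2\log\Gamma$. Also

$$|\widehat\Psi_n-\widehat\Psi_{n+1}|=|\widehat\Delta_n|\le a_n,$$

so $\{\widehat\Psi_n\}$ has bounded variation.

The left side of (4.2) is nonnegative and has mean $a_n+2\Lambda\theta^2$. Its coefficient is $\widehat\Delta_n+(1-e^{2i\theta})\widehat F_n$. Therefore

$$\theta|\widehat F_n|\le|1-e^{2i\theta}||\widehat F_n|\le2a_n+2\Lambda\theta^2.$$

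For large $n$, choose $\theta=\sqrt{a_n}$, or let $\theta\downarrow0$ if $a_n=0$. This gives $|\widehat F_n|\le2(1+\Lambda)\sqrt{a_n}$, so $\{\widehat F_n\}\in\ell^2$. Consequently

$$\{\widehat E_n\}=\{\widehat\Psi_{n+1}-\widehat F_n\}\in BV+\ell^2.\tag{4.3}$$

**Step 4. Recovery of the metric.** Every positive definite quadratic form on $\mathbf C$ can be written on the unit circle as a positive multiple of $|1+\chi e^{-2i\phi}|^2$ with $|\chi|<1$. Write

$$\langle Q_ne^{i\phi},e^{i\phi}\rangle=\sigma_n|1+\chi_ne^{-2i\phi}|^2.$$

The ratio of the maximum to the minimum of this expression is $(1+|\chi_n|)^2/(1-|\chi_n|)^2\le\Lambda$. So $\sup|\chi_n|<1$. The power series of $\log(1+z)$ shows that $\widehat E_n=\chi_n$.

For fixed nonzero $h,h'\in\Pi$, the quotient $\langle M_nh,h\rangle/\langle M_nh',h'\rangle$ is a smooth function of $\chi_n$ on the open unit disc. By (4.3) and Lemma 2.5, it belongs to $BV+\ell^2$.

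The plane $\Pi$ was arbitrary, so this holds for all nonzero $h,h'\in\mathbf R^m$. Fix $h'$. Polarization shows that $\{M_n/\langle M_nh',h'\rangle\}\in BV+\ell^2$. Dividing by the trace and applying Lemma 2.5 once more gives (a). □

**Corollary 4.1** *Let $H=X^2$ and $M_n=\operatorname{diag}(2,2+t_n)$ with $|t_n|\le1$. Then (b)–(d) of Theorem 4.1 hold if and only if $\{t_n\}\in BV+\ell^2$. For $t_n=(-1)^nn^{-a}$ with $a\ge0$, this happens exactly when $a>1/2$.*

*Proof* The first statement follows from Theorem 4.1 and Lemma 2.5. If $a>1/2$, then $\{t_n\}\in\ell^2$. Conversely, the successive differences of a sequence in $BV+\ell^2$ are square summable, and here $|t_{n+1}-t_n|\ge n^{-a}$. □

Both summands in the criterion matter. The sequence

$$t_n=\tfrac12\Bigl(\frac1{\log(n+2)}+(-1)^nn^{-3/4}\Bigr)$$

is admissible. It does not have bounded variation, and it is not a square summable perturbation of a constant.

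The proof of Theorem 4.1 uses proximal parameters that may be unbounded. The next result uses a constant parameter, as permitted in [4]. A rotation is the standard obstruction to constant relative errors in the proximal point algorithm (see [20]). We superpose rotations of different speeds.

**Theorem 4.2** *Let $\{\varepsilon_n\}\subset(0,1]$ be nonincreasing with $\sum\varepsilon_n^2=\infty$. On a separable infinite dimensional Hilbert space there are a bounded skew operator $R$ and self-adjoint operators $M_n$ with $\|M_n-2I\|\le\varepsilon_n$ such that (1.6), with $\lambda_n=2$, has an unbounded orbit.*

*Proof* Let $H=\mathbf Re\oplus Y$, where $\|e\|=1$ and $Y=\ell^2(\mathbf N,\mathbf C)$ is regarded as a real space. Define $Re=0$ and $(Ry)_j=i2^{-j/2}y_j$ for $y\in Y$.

By Cauchy condensation, $\sum_j2^j\varepsilon_{2^j}^2=\infty$. Hence there is $a\in\ell^2$, with all $a_j>0$, such that

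$$\sum_ja_j2^{j/2}\varepsilon_{2^j}=\infty.$$

Put $y_n=(I+R)^{-(n-1)}a$ and $v_n=y_n-y_{n+1}=Ry_{n+1}$. For $n\le2^j$,

$$\|v_n\|\ge2^{-j/2}a_j(1+2^{-j})^{-n/2}\ge\tfrac12\,2^{-j/2}a_j.$$

Summing over the blocks $2^{j-1}<n\le2^j$ shows that $t_n=\frac12\varepsilon_n\|v_n\|$ satisfies $\sum t_n=\infty$. Therefore the sequence

$$x_n=y_n-\Bigl(\sum_{l<n}t_l\Bigr)e$$

is unbounded.

Let $h_n=x_n-x_{n+1}=v_n+t_ne$. Choose a reflection $U_n$ that sends $h_n/\|h_n\|$ to $-e$, and put

$$M_n=2I+\frac{2t_n}{\|h_n\|}U_n.$$

Since $\|h_n\|\ge\|v_n\|$, we have $\|M_n-2I\|\le\varepsilon_n$. Moreover,

$$M_n(x_n-x_{n+1})=2v_n=2Rx_{n+1}.$$

So $\{x_n\}$ is an orbit of (1.6). □

**Remark 4.1** Take $\Theta(x,y)=\langle Rx,y-x\rangle$, $r_n=2$, $K_{0,n}=\frac12\langle M_n\cdot,\cdot\rangle$, $\alpha_n=0$ and the other data trivial. The orbit in Theorem 4.2 is then an orbit of (3.1). Thus a nonincreasing bound $\varepsilon_n\in(0,1]$ on $\operatorname{Lip}(K_{0,n}'-\sigma_nI)$ guarantees the conclusion of Corollary 3.2 for all data if and only if $\sum\varepsilon_n^2<\infty$. This remains true when the proximal parameters are required to be constant.
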